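# The Sample Complexity of Strategic Classification with Many Linear Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A single linear classifier in $\mathbb R^d$ is no harder to learn when agents may manipulate their features within a norm ball: its VC dimension remains $d+1$. We determine the corresponding quantity for $k$ linear classifiers under Euclidean costs. If they must be passed simultaneously, the strategic VC dimension is $\Theta(dkm\log(ek/m))$ for $d\ge4$, where $m=\min\{d,k\}$. If they must be passed in sequence, it is $\Theta(dk^2)$ for $d\ge2$. Without manipulation it is only $O(dk\log k)$. Both lower bounds hold for every norm once $d\ge 6$.

The proofs iterate the zig-zag manipulation of Cohen et al. (2023), so that an agent's cheapest path reads $\Omega(k)$ bits out of two thresholds. We also give a norm under which three sequential tests in the plane are not learnable. Finally, we show that a small tolerance in the budget restores a nearly linear dependence on $k$ for sequential tests.

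## 1 Introduction

Decisions about loans, jobs and admissions often rest on several criteria, all of which an applicant must meet. The criteria are fitted to data, and applicants who know them may alter their features in order to qualify. A firm must therefore predict who can *afford* to pass its tests.

The amount of data this requires is governed by the *strategic VC dimension* (Sundaram et al., 2021; Zhang and Conitzer, 2021). For one linear test and a norm cost, manipulation only shifts the decision boundary, and the dimension is unchanged. The next basic class is an intersection of $k$ halfspaces. Upper bounds for this class follow from real algebraic geometry, but to our knowledge the true order was open. In particular, it was not known whether a few tests on many features become harder to learn when agents are strategic.

We answer this question with an idea from sequential screening. Cohen et al. (2023) observed that an agent who takes tests one at a time can *zig-zag*: she touches the boundary of one test and then leaves it behind on her way to the next. Their closed form for two tests in the plane says that she reflects off the first boundary.

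We use this reflection to store information. An agent who bounces off a boundary and an agent who crosses it can leave along the same ray, but only the first pays more when the test is tightened. Each zig-zag thus records a bit that can be queried. Because earlier tests no longer constrain the agent, the same two features can be reused for any number of bits.

**Our Contributions.** Let $V_{conj}(d,k)$ and $V_{seq}(d,k)$ be the strategic VC dimensions of $k$ linear tests in $\mathbb R^d$, deployed simultaneously and sequentially. Write $m=\min\{d,k\}$.

**Theorem 1.1.** *Under the Euclidean cost, for all $k\ge1$ and with absolute constants,*
$$V_{conj}(d,k)=\Theta\Big(dk\,m\log\frac{ek}{m}\Big)\quad(d\ge4),\qquad V_{seq}(d,k)=\Theta(dk^2)\quad(d\ge2).$$
*The first lower bound holds for every norm. The second holds for every norm when $d\ge6$.*

For $k\le d$, manipulation therefore raises the sample complexity of conjunctions by a factor of order $k/\log k$. For fixed $d$, it costs conjunctions only a constant factor, while pipelines become quadratic in $k$.

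Section 3 constructs the zig-zag pipelines, and Section 4 derives Theorem 1.1 from them. The conjunctive lower bound also comes from a pipeline, which we compress into a simultaneous test. Section 4.4 shows that no upper bound on $V_{seq}$ holds for all norms. Section 5 gives a defense that does work for all norms.

**Related Work.** Without manipulation, intersections of $k\ge2$ halfspaces have VC dimension $O(dk\log k)$ (Blumer et al., 1989). This is tight for $d\ge4$ (Csikós et al., 2019). The case of one halfspace under norm-bounded perturbations is due to Cullina et al. (2018) and Sundaram et al. (2021).

Trachtenberg and Rosenfeld (2025) study nonlinear strategic classifiers and give an $O(kd^2\log k)$ bound for polytopes with $k$ vertices. Filmus et al. (2026) prove strategic learnability for definable classes and costs, with quantitative bounds obtained by quantifier elimination. Cohen et al. (2023) study best responses and defenses for known tests, and do not consider learning.

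The closest lower bound is non-strategic. A recent preprint (arXiv:2612.18511) shows that polytopes with $k\ge2d$ *vertices* have VC dimension of order $d^2k\log(k/d)$ for $d\ge4$, answering a question of Kupavskii (2020). In that range our Euclidean conjunctive bound has the same order and is closely related by polarity, so we claim little novelty there. The preprint's bound does not reach either regime in which we obtain $dk^2$: conjunctions with $d\gg k$, and pipelines with $k\gg d$.

Several of our tools have earlier sources. Selecting a stored number and then one of its bits is the method of Bartlett et al. (1998, 2019). Ben-Tal and Nemirovski (2001) use repeated folding to build small linear programs, and Dror et al. (2003) use reflections to study shortest tours of polygons. Learning with tolerance was studied by Ashtiani et al. (2023).

## 2 Our Model

An agent is a point $x\in\mathbb R^d$. A *test* is a halfspace $h_i=\{y:w_i\cdot y\ge b_i\}$ with *normal* $w_i\neq0$ and *threshold* $b_i$. The firm publishes $h=(h_1,\dots,h_k)$. Moving from $y$ to $y'$ costs $\|y'-y\|$ for a fixed norm, whose dual is $\|\cdot\|_*$.

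### 2.1 Agent's Manipulation

We use the two costs of Cohen et al. (2023).

**Definition 2.1 (Manipulation Costs).** With $x^{(0)}=x$, let
$$c_{seq}(x,h)=\min_{x^{(1)}\in h_1,\dots,x^{(k)}\in h_k}\sum_{i=1}^k\|x^{(i)}-x^{(i-1)}\|,\qquad c_{conj}(x,h)=\min_{y\in h_1\cap\dots\cap h_k}\|y-x\|.$$
The second cost is infinite if the intersection is empty. We call the points $x^{(i)}$ *stops* and the moves between them *legs*. An agent is *accepted* if her cost is at most the budget $\tau>0$.

By the triangle inequality, removing a test never raises either cost.

### 2.2 Firm's Learning Problem

The firm sees independent samples of unmanipulated features with binary labels. It errs on a future agent if her acceptance differs from her label.

**Definition 2.2 (Strategic VC Dimension).** $V_{seq}(d,k)$ is the VC dimension of the sets $\{x:c_{seq}(x,h)\le\tau\}$ as $h$ varies. $V_{conj}(d,k)$ is defined in the same way.

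By scaling, neither quantity depends on $\tau$. Both are nondecreasing in $k$, since the last test can be repeated, so both are at least $d+1$.

If $V$ is the relevant dimension, then $\Theta((V+\log(1/\delta))/\varepsilon^2)$ samples are necessary and sufficient to come within $\varepsilon$ of the best $h$ with probability $1-\delta$ (Anthony and Bartlett, 1999). The necessity also applies to improper learners.

## 3 Best Responses of Agents in a Long Pipeline

### 3.1 Two Properties of the Sequential Cost

The first property is weak duality for the agent's convex program.

**Claim 3.1 (Certificate).** *Suppose $g_0,\dots,g_k$ have dual norm at most $1$, $g_k=0$, and $g_{i-1}-g_i=\lambda_iw_i$ with $\lambda_i\ge0$. Then every feasible path has length at least*
$$\sum_i\lambda_i(b_i-w_i\cdot x).$$
*A path attains this value exactly when each leg $\Delta_i=x^{(i)}-x^{(i-1)}$ satisfies $g_{i-1}\cdot\Delta_i=\|\Delta_i\|$, and $w_i\cdot x^{(i)}=b_i$ whenever $\lambda_i>0$.*

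*Proof.* Summation by parts gives
$$\sum_i\|\Delta_i\|\ge\sum_ig_{i-1}\cdot\Delta_i=\sum_i\lambda_iw_i\cdot(x^{(i)}-x)\ge\sum_i\lambda_i(b_i-w_i\cdot x).\qquad\square$$

**Claim 3.2 (Stability).** *Suppose $\|w_i\|_*=\|w_i'\|_*=1$, $\|w_i-w_i'\|_*\le\eta$ and $|b_i-b_i'|\le\eta'$ for all $i$. If $c=c_{seq}(x,h)$, then*
$$c_{seq}(x,h')\le c+2k\big(\eta(\|x\|+c)+\eta'\big).$$
*In particular, $c_{seq}(x,h)$ is continuous in the thresholds and the nonzero normals.*

*Proof.* The $i$-th stop of an optimal path for $h$ has norm at most $\|x\|+c$. It is therefore within $\eta(\|x\|+c)+\eta'$ of $h_i'$. Moving it into $h_i'$ adds at most twice this distance to the length. Continuity follows by normalizing and applying the bound in both directions. $\square$

### 3.2 A Zig-Zag That Records One Bit

**Example 3.3.** In the Euclidean plane, let $h_1=\{y_2\ge0\}$ and $h_2=\{3y_1-4y_2\ge25\}$. The agent $(0,1)$ walks straight to $h_2$ in direction $(3,-4)$, leaving $h_1$ at $(3/4,0)$. The agent $(0,-1)$ zig-zags: she walks to $(3/4,0)$, passes $h_1$ there, and then follows the same route. Both pay $29/5$.

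Now raise the first threshold by a small $\zeta>0$. The first agent's cost is unchanged, while the second agent's cost grows by $8\zeta/5$.

Read backward, the first test splits one optimal path into two, and tightening that test reveals which branch was taken. We next repeat this splitting.

### 3.3 Many Bits under an Arbitrary Norm

Fix a norm on $\mathbb R^2$, and let $K$ be its dual unit ball. A *heading* of $g\in\partial K$ is a vector $v$ with $\|v\|=1$ and $g\cdot v=1$. The point $g$ is *smooth* if it has only one heading. All but countably many points of $\partial K$ are smooth. By compactness, headings of points approaching a smooth point converge to its heading.

A *$w$-chord* is a chord of $K$ that is parallel to $w$ and meets the interior of $K$. It has a *lower end* $g$ and an *upper end* $g+\lambda w$, with $\lambda>0$. As the chord varies, its two ends sweep out open arcs of $\partial K$ homeomorphically. Since the midpoint of the chord is interior,
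$$w\cdot v<0\quad\text{for every heading $v$ of a lower end.}\tag{1}$$

A *$w$-step* goes from either end of a $w$-chord to its lower end. It is a *bounce* if it starts at the upper end and a *crossing* otherwise. In the Euclidean case, a bounce is a reflection.

**Lemma 3.4.** *Let $I\subset\partial K$ be a nonempty open arc and let $L\ge1$. There are $w_1,\dots,w_{2L}$ and $g^*\in\partial K$ with the following property. For every $\sigma\in\{0,1\}^L$ there is a sequence $g_0^\sigma,\dots,g_{2L}^\sigma$ from a point of $I$ to $g^*$ in which step $s$ is a $w_s$-step, and step $2\ell$ is a bounce if and only if $\sigma_\ell=1$.*

*Proof.* Pick a smooth $g\in I$. Let $g^\circ$ be a point of $K$ of maximum Euclidean length. Replacing it by $-g^\circ$ if necessary, we may assume it is not on the supporting line at $g$. The segment $[g,g^\circ]$ then meets the interior of $K$, since otherwise it would span a second supporting line at $g$.

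Set $w_1=g-g^\circ$. Some open arc $U$ around $g^\circ$ consists of lower ends of $w_1$-chords whose upper ends lie in $I$.

By the choice of $g^\circ$, some line meets $K$ only at $g^\circ$. Let $w_2$ be parallel to this line. All $w_2$-chords close enough to the line have both ends in $U$. Their lower ends form an open arc $I'$.

Every point of $I'$ can therefore be reached from $I$ by a $w_1$-step followed by a $w_2$-step, and the second step can be chosen to be either a bounce or a crossing. Repeat the construction from $I'$, for $L$ rounds in all. Take $g^*$ in the last arc and trace backward according to $\sigma$. $\square$

We now choose thresholds that turn all $2^L$ sequences into best responses. Only the first and last thresholds depend on $\sigma$.

**Lemma 3.5 (Zig-Zag Reader).** *For every planar norm and every $L\ge1$, there are a point $x_0$, numbers $\tau_0,\zeta>0$, normals $w_0,\dots,w_{2L+1}$ and thresholds $b_1,\dots,b_{2L}$ with the following property. Each $\sigma\in\{0,1\}^L$ has thresholds $b_0^\sigma,b_{2L+1}^\sigma$ completing the pipeline so that, for every $\ell\in[L]$,*
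$$\text{the cost of $x_0$ after raising $b_{2\ell}$ by $\zeta$ is at most $\tau_0$}\iff\sigma_\ell=0.$$

*Proof.* Pick a smooth point $q$ with heading $v$, and a smooth point $q'$ with $|q'\cdot v|<1$. The heading $v'$ of $q'$ is linearly independent of $v$. Moreover, $[q,q']$ is a $w_0$-chord for $w_0=q-q'$.

Choose an arc $I$ around $q'$ so small that two conditions hold for each $g\in I$:

- $g$ is the lower end of a $w_0$-chord, whose upper end we call $\hat g$;
- $v+v'$ is interior to the cone spanned by any heading of $\hat g$ and any heading of $g$.

Apply Lemma 3.4 to $I$, set $w_{2L+1}=g^*$, and fix one heading $v(g)$ for each $g\in\partial K$.

We build the paths backward, starting from $y_{2L+1}^\sigma=0$. For $s=2L,\dots,1$, choose $b_s>\max_\sigma w_s\cdot y_{s+1}^\sigma$. By (1), for each $\sigma$ there is $t>0$ such that
$$y_s^\sigma=y_{s+1}^\sigma-t\,v(g_s^\sigma)\quad\text{satisfies}\quad w_s\cdot y_s^\sigma=b_s.$$

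Next let $x_0=-T(v+v')$. For large $T$, every $\sigma$ admits $t,t'>0$ with
$$y_1^\sigma-x_0=t\,v(\hat g_0^\sigma)+t'\,v(g_0^\sigma).$$
Set $y_0^\sigma=x_0+t\,v(\hat g_0^\sigma)$ and $b_0^\sigma=w_0\cdot y_0^\sigma$. Finally, extend the last legs along $v(g^*)$ until all paths have the same length $\tau_0$. Choose $b_{2L+1}^\sigma$ so that the new endpoint lies on the last boundary.

The sequence $\hat g_0^\sigma,g_0^\sigma,\dots,g_{2L}^\sigma,0$ is a certificate, and our path meets the equality conditions of Claim 3.1. The value of the certificate is thus $\tau_0$.

If $\sigma_\ell=1$, then $\lambda_{2\ell}>0$. Raising $b_{2\ell}$ by any $\zeta>0$ raises the value of the certificate above $\tau_0$.

If $\sigma_\ell=0$, the leg entering $y_{2\ell}^\sigma$ has positive length and the same direction as the next leg. By (1), $w_{2\ell}\cdot y$ strictly decreases along it. For small $\zeta$, the agent passes the raised test slightly earlier on this leg, at no extra cost. One $\zeta$ serves all of the finitely many pairs $(\sigma,\ell)$. $\square$

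### 3.4 An Explicit Reader in the Euclidean Plane

To query a bit in Lemma 3.5 we must change a threshold, which will take extra features. Under the Euclidean cost, the position of the agent can serve as the query.

Let $\tau=1$ and $u(\varphi)=(\cos\varphi,\sin\varphi)$. The *mirror* $(\theta_s,b_s)$ is the test with normal $w_s=(\sin\theta_s,-\cos\theta_s)$ and threshold $b_s$. Note that $w_s\cdot u(\varphi)=\sin(\theta_s-\varphi)$. Let $R_s$ be the reflection in its boundary. The linear part of $R_s$ sends $u(\varphi)$ to $u(2\theta_s-\varphi)$, and
$$R_s0=2b_sw_s,\qquad\|R_sx\|^2=\|x\|^2+4b_s(b_s-w_s\cdot x).\tag{2}$$

With the convention $\theta_{N+1}=b_{N+1}=1$, call $N$ mirrors *separated* if
$$0<\theta_s<\theta_{s+1}/10,\qquad0<b_s<\theta_sb_{s+1}/100\qquad(1\le s\le N).$$

Our pipeline consists of mirrors $N,N-1,\dots,1$, followed by the tests $y_1+y_2\le0$ and $y_1-y_2\le0$. Let $c_s$ be the cost of the pipeline from mirror $s$ onward, and $c_0$ the cost of the last two tests. We need two facts about these costs.

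First, $c_0(x)\ge\|x\|$ when $|x_2|\le x_1$. Indeed, $g_0=-x/\|x\|$ is then a nonnegative combination of the last two normals, which are orthogonal, so Claim 3.1 applies.

Second, let $F_sx$ be whichever of $x$ and $R_sx$ passes mirror $s$. Every point that passes this mirror is at least as close to $F_sx$ as to $x$. Hence
$$c_s(x)\ge c_{s-1}(F_sx).\tag{3}$$

**Lemma 3.6.** *Take $N$ separated mirrors and $\sigma\in\{0,1\}^N$. Put $T_s=R_s^{\sigma_s}\circ\dots\circ R_1^{\sigma_1}$ and $p_\ell=(1-\theta_\ell b_\ell/4)\,u(2\theta_\ell)$ for $\ell\in[N]$. The agent $T_Np_\ell$ is accepted if and only if $\sigma_1+\dots+\sigma_{\ell-1}$ is odd.*

*Proof.* Write $u=u(2\theta_\ell)$, $\rho=\|p_\ell\|$ and $T_s(tu)=o_s+t\,u(\varphi_s)$. Separation gives
$$\|o_{s-1}\|\le2\sum_{r<s}b_r\le\frac{\theta_sb_s}{400},\qquad2\sum_{r<s}\theta_r\le\frac{2\theta_s}{9}.\tag{4}$$
Thus $\varphi_{\ell-1}$ is within $2\theta_\ell/9$ of $-2\theta_\ell$ in the odd case, and of $2\theta_\ell$ in the even case. For $s>\ell$, we have $|\varphi_{s-1}|\le2\theta_\ell+2\theta_s/9\le\theta_s/2$.

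Consider all $s>\ell$, together with $s=\ell$ in the odd case. For these $s$, the function $t\mapsto w_s\cdot T_{s-1}(tu)$ has slope $\sin(\theta_s-\varphi_{s-1})\in[\theta_s/3,1]$. It therefore reaches $b_s$ at a time $t_s\in[b_s/2,\,4b_s/\theta_s]$. By separation, these times increase with $s$ and are smaller than $\rho$. In particular, $T_{s-1}p_\ell$ passes mirror $s$.

*Odd case.* The agent visits the boundary points $T_s(t_su)=T_{s-1}(t_su)$ for $s=N,\dots,\ell$, and continues to $o_{\ell-1}$. Each $T_s$ is an isometry, so the lengths of these legs sum to $\rho$. She then goes to the origin, makes a round trip to each remaining mirror, and passes the last two tests at the origin. By (4), she pays at most $\rho+\theta_\ell b_\ell/200<1$.

*Even case.* Let $x=T_{\ell-1}p_\ell$. Then
$$w_\ell\cdot x\le\|o_{\ell-1}\|-\rho\sin(7\theta_\ell/9)\le-\theta_\ell/2,\qquad\|x\|\ge1-\theta_\ell b_\ell/2.$$
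We have $F_s(T_sp_\ell)=T_{s-1}p_\ell$ for $s>\ell$, and $F_\ell(T_\ell p_\ell)=R_\ell x$. By (3), the agent's cost is at least $c_{\ell-1}(R_\ell x)\ge c_0(R_\ell x)$.

The point $R_\ell x$ lies within $3b_\ell$ of $\rho\,u(2\theta_\ell-\varphi_{\ell-1})$, so it is in the cone $|y_2|\le y_1$. The cost is thus at least $\|R_\ell x\|$. Finally, (2) gives $\|R_\ell x\|^2\ge1-\theta_\ell b_\ell+2\theta_\ell b_\ell>1$. $\square$

## 4 The Strategic VC Dimension

### 4.1 Lower Bounds in the Sequential Case

We first let many stored strings share one reader. For now, thresholds may depend on a *context* $z$ that the agent cannot change.

**Lemma 4.1.** *Fix a planar norm and integers $a,n,L\ge1$, and take $x_0,\tau_0$ from Lemma 3.5. There is a set $Z\subset\mathbb R^{n+3}$ of $anL$ contexts with the following property. For every $Y\subseteq Z$, some pipeline $h(z)$ of $2a+3L$ planar tests, with fixed normals and thresholds affine in $z$, satisfies*
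$$\{z\in Z:c_{seq}(x_0,h(z))\le\tau_0\}=Y.$$

*Proof.* Let $f_1,\dots,f_n\in\mathbb R^{n-1}$ be affinely independent. The contexts are $z=(i,i^2,\ell,\ell^2,f_j)$ for $i\in[a]$, $j\in[n]$ and $\ell\in[L]$. Define $\sigma(i,j)\in\{0,1\}^L$ by letting its $\ell$-th bit be $0$ exactly when this context is in $Y$. The pipeline has three parts.

1. For each $i'\in[a]$, an *entry test* has normal $w_0$ and threshold $b_0^{\sigma(i',j)}-M(i-i')^2$.
2. Tests $1,\dots,2L$ of Lemma 3.5 come next. Directly after test $2\ell'$ we insert an *audit* with the same normal and threshold $b_{2\ell'}+\zeta(1-(\ell-\ell')^2)$.
3. For each $i'\in[a]$, an *exit test* has normal $w_{2L+1}$ and threshold $b_{2L+1}^{\sigma(i',j)}-M(i-i')^2$.

All these thresholds extend to affine functions of $z$. Consecutive tests with a common normal are equivalent to the strictest of them, and can be passed at one stop. For large $M$, the strictest entry and exit tests are those with $i'=i$. An audit is stricter than its test only when $\ell'=\ell$.

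So $h(z)$ is equivalent to the pipeline of Lemma 3.5 for $\sigma(i,j)$, with $b_{2\ell}$ raised by $\zeta$. $\square$

A context can be realized by features on a scale much larger than the budget.

**Theorem 4.2.** *For every norm on $\mathbb R^d$ with $d\ge6$, we have $V_{seq}(d,k)\ge(d-5)\lfloor k/4\rfloor\lfloor k/6\rfloor$.*

*Proof.* Assume $k\ge6$. Write points as $(y,z')\in\mathbb R^2\times\mathbb R^{d-2}$. Apply Lemma 4.1 to the planar norm $|y|=\min_{z'}\|(y,z')\|$, with $n=d-5$, $a=\lfloor k/4\rfloor$ and $L=\lfloor k/6\rfloor$. Choose a budget strictly between $\tau_0$ and the least of the finitely many costs that exceed $\tau_0$, over all $Y$ and $z$.

Represent $z$ by the agent $(x_0,\Lambda z)$. Replace each test $w\cdot y\ge b+\beta\cdot z$ by the halfspace $w\cdot y-\beta\cdot z'/\Lambda\ge b$. After a translation, the agent stands at $(x_0,0)$ and faces the tests
$$w\cdot y-\beta\cdot z'/\Lambda\ge b+\beta\cdot z.$$

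By Claim 3.2, as $\Lambda\to\infty$ her cost converges to the cost for tests that ignore $z'$. This limit is the planar cost: projecting a path does not lengthen it, and every planar leg lifts to a leg of equal length. For large $\Lambda$, the agents are therefore shattered. $\square$

**Theorem 4.3.** *Under the Euclidean cost, $V_{seq}(d,2a+L+3)\ge aL$ for all $d\ge2$ and $a,L\ge1$.*

*Proof.* Tests may ignore coordinates, so assume $d=2$. We use $N=L+1+2a$ mirrors. Call mirrors $1,\dots,L+1$ *inner*, and group the others into $a$ consecutive *outer pairs*. Fix outer mirrors satisfying the separation inequalities. Let $G_i$ be the composition of the two reflections in pair $i$, with the lower index applied first.

For a pair $(\theta,b),(\theta',b')$ with normals $w,w'$, this composition rotates by $2(\theta'-\theta)$. It sends $0$ to $2bS'w+2b'w'$, where $S'$ is the linear part of the second reflection. The vectors $S'w$ and $w'=-S'w'$ are linearly independent. Hence every orientation-preserving isometry near $G_i$ is obtained by a small change of $\theta',b,b'$: its angle determines $\theta'$, and a nonsingular linear system then determines $b,b'$.

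Separation is an open condition. Also, as the inner angles and thresholds tend to zero, every composition $T=T_{L+1}$ of an even number of inner reflections tends to the identity. We can therefore fix the inner mirrors so small that, for any such $T^{(1)},\dots,T^{(a)}$, each pair $i$ can be adjusted to compose to $G_i(T^{(i)})^{-1}$ while all $N$ mirrors remain separated.

The agents are $G_ip_\ell$ for $i\in[a]$ and $2\le\ell\le L+1$. Fix a labeling. For each $i$, choose $\sigma_1,\dots,\sigma_L$ so that $\sigma_1+\dots+\sigma_{\ell-1}$ is odd exactly when $G_ip_\ell$ is to be accepted. Choose $\sigma_{L+1}$ to make the total even, and let $T^{(i)}$ be the resulting composition.

Adjust all pairs as above. Extend the string for $i$ by ones on pair $i$ and zeros on the other pairs. For this string $T_Np_\ell=G_ip_\ell$, so Lemma 3.6 gives the required labels. $\square$

Theorems 4.2 and 4.3, together with the bound $d+1$ for $k\le6$, prove the sequential lower bounds in Theorem 1.1.

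### 4.2 A Lower Bound in the Conjunction Case

An agent in a planar pipeline carries only her position and the amount she has spent. A long stretch of the pipeline can therefore be summarized by three new variables, which we turn into cheap features.

**Theorem 4.4.** *For every norm on $\mathbb R^d$ with $d\ge4$, we have $V_{conj}(d,k)=\Omega(dkm\log(ek/m))$.*

*Proof.* Apply Lemma 4.1 with the planar $\ell_1$ norm and $L=Br$, where $B$ and $r$ are chosen below. Acceptance of a context $z$ is the feasibility of a linear system in the stops $y_0,\dots,y_{2L+1}$ and one cost variable per leg. The system has one inequality per test, four per leg, and one for the budget. All of them are jointly linear in $z$ and these variables.

Split the $2L$ middle legs into $B$ blocks of $2r$ legs. Give each block a variable that bounds its total cost, and use these variables in the budget inequality. A block then has $8r+3r+1$ inequalities.

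We retain the stops $y_0,y_{2r},\dots,y_{2L},y_{2L+1}$, the block totals, and the costs of the first and last legs. These are $3B+6$ real variables, which we collect in a vector $\xi$. Every other auxiliary variable occurs in a single block, and we eliminate it there.

Eliminating variables from $N$ linear inequalities leaves at most $2^N$ inequalities. Indeed, by Farkas' lemma it suffices to take one for each extreme ray of the cone of nonnegative combinations that cancel those variables, and distinct extreme rays have distinct supports. For each $Y$ we thus obtain a polyhedron
$$Q_Y\subset\mathbb R^{n+3B+9}\quad\text{with at most}\quad2a+9+B\,2^{11r+1}\quad\text{inequalities.}$$
A context $z\in Z$ is in $Y$ exactly when $(z,\xi)\in Q_Y$ for some $\xi$.

Deploy the conjunction $\{(\Lambda z,\xi/\Lambda):(z,\xi)\in Q_Y\}$, and represent $z$ by the agent $(\Lambda z,0)$. If $z\in Y$, her cost tends to $0$ as $\Lambda\to\infty$. Otherwise $z$ has positive distance from the projection of $Q_Y$, which is closed, and her cost tends to infinity. Under any norm, a large $\Lambda$ therefore gives $anBr$ shattered agents.

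For $d\ge36$ and $k\ge2^{14}$, take
$$B=\Big\lfloor\min\Big\{\frac d6,\frac k{2^{14}}\Big\}\Big\rfloor,\quad r=\Big\lfloor\frac1{11}\log_2\frac k{8B}\Big\rfloor,\quad a=\Big\lfloor\frac k4\Big\rfloor,\quad n=d-3B-9.$$
There are at most $k/2+9+k/4\le k$ tests. Moreover $n\ge d/4$, $B=\Theta(m)$ and $r=\Omega(\log(ek/m))$, which gives the bound.

For $k<2^{14}$, the bound $d+1$ suffices. For $4\le d<36$, use the $\Omega(k\log k)$ points that are shattered without manipulation (Csikós et al., 2019). Dilate them, along with their polyhedra, until no negative point can afford to pass. $\square$

### 4.3 Matching Upper Bounds for Euclidean Costs

We use three known results.

- **Warren (1968).** If $N\ge p$ nonzero real polynomials in $p$ variables have degree at most $D$, the complement of their zero sets has at most $(8eDN/p)^p$ connected components.
- **Goldberg and Jerrum (1995).** If membership in a class with $p$ real parameters is a Boolean function of the signs of $s$ polynomials of degree at most $D$, the VC dimension is at most $2p\log_2(8eDs)$.
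- **Heintz (1983).** Define the degree of a complex variety as the sum of the degrees of its irreducible components. A variety defined by $q$ equations of degree at most $D$ has degree at most $D^q$. Taking the Zariski closure of a linear projection does not raise the degree. A proper subvariety of degree $D$ lies in the zero set of a nonzero polynomial of degree at most $D$.

A path has $dk$ coordinates, but its cost can be described with only $2k$ unknowns. This is what gives the sharp bound.

**Theorem 4.5.** *Under the Euclidean cost, $V_{seq}(d,k)\le(12k+22)(k(d+1)+1)$.*

*Proof.* Fix an agent $x$. For $\alpha,\beta\in\mathbb R^k$, define
$$F(\alpha,\beta;w,b)=\sum_i\alpha_i^2(b_i-w_i\cdot x)+\frac12\sum_j\beta_j^2\Big(1-\Big\|\sum_{i\ge j}\alpha_i^2w_i\Big\|^2\Big).$$
This is a polynomial of total degree $8$. We claim that $c_{seq}(x,h)$ is a critical value of $F(\cdot,\cdot;w,b)$.

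The agent minimizes a finite convex function under affine constraints, so an optimal path has Karush–Kuhn–Tucker multipliers. They form a certificate that is tight in Claim 3.1. If $t_j$ is the length of leg $j$, tightness gives $\Delta_j=t_jg_{j-1}$ and $t_j(1-\|g_{j-1}\|^2)=0$. At $\alpha_i=\sqrt{\lambda_i}$ and $\beta_j=\sqrt{t_j}$, we therefore have
$$\partial_{\alpha_i}F=2\alpha_i(b_i-w_i\cdot x^{(i)})=0,\qquad\partial_{\beta_j}F=\beta_j(1-\|g_{j-1}\|^2)=0,\qquad F=c_{seq}(x,h).$$

Now treat $\tau$ as a parameter as well, so that there are $p=k(d+1)+1$ parameters. The complex variety $\{\nabla_{\alpha,\beta}F=0,\ F=\tau\}$ has degree at most $8^{2k+1}$. A complex polynomial has finitely many critical values, so the projection of this variety to $(w,b,\tau)$ has finitely many points over each $(w,b)$. Its closure is thus a proper subvariety.

It follows that some nonzero polynomial $\Phi_x(w,b,\tau)$ of degree at most $8^{2k+1}$ vanishes whenever $c_{seq}(x,h)=\tau$. Taking the real or imaginary parts of its coefficients, we may assume it is real. Multiply it by $\prod_i\|w_i\|^2$. Its degree is then at most $D=8^{2k+2}$.

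Suppose $N\ge p$ agents are shattered, and remove the zero sets of their polynomials from $\mathbb R^p$. On each remaining component, every function $c_{seq}(x,h)-\tau$ is continuous and nonzero, so the labeling is constant.

Every labeling occurs on some component, because raising $\tau$ slightly removes ties and makes the labeling persist on an open set. Hence $2^N\le(8eDN/p)^p$. This gives $N\le2p\log_2(8eD)\le p(12k+22)$. $\square$

**Theorem 4.6.** *Under the Euclidean cost, $V_{conj}(d,k)=O(dkm\log(ek/m))$.*

*Proof.* For a set $I\subseteq[k]$ with linearly independent normals, let $x_I$ be the projection of $x$ onto $\{y:w_i\cdot y=b_i\text{ for }i\in I\}$. The set $I$ may be empty, and $|I|\le m$. The nearest point of a nonempty intersection $\bigcap_ih_i$ is one of the points $x_I$. So $x$ is accepted exactly when some $x_I$ passes all tests and satisfies $\|x_I-x\|\le\tau$.

By Cramer's rule for the Gram matrix of the normals, these conditions and the independence of the normals are decided by $k+2$ polynomials of degree $O(m)$. There are at most $(ek/m)^m$ sets $I$. The result follows from the Goldberg–Jerrum bound, since $\log(ek)\le m\log(ek/m)$. $\square$

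This completes the proof of Theorem 1.1.

### 4.4 A Norm That Makes Three Tests Unlearnable

One test has dimension $d+1$ under every norm. A bounce, however, lets the firm rotate the direction in which the agent travels. This can expose an irregular part of the unit ball.

**Theorem 4.7.** *There is a norm on $\mathbb R^2$ for which $V_{seq}(2,3)=\infty$.*

*Proof.* Enumerate the pairs $(n,J)$ with $J\subseteq[n]$. Assign them numbers $s_{n,J}\in(0.6,0.8)$ that decrease strictly to $0.6$. For each $n$, choose $\eta_n\in(0,0.1/n)$ so small that $s_{n,J}-n\eta_n$ exceeds the next number in the sequence for every $J$. The set
$$S=[0,0.1]\cup\{0.6\}\cup\{s_{n,J}-i\eta_n:n\ge1,\ i\in J\subseteq[n]\}$$
is closed. Take the norm whose unit ball is the convex hull of $\pm u(S)$. It is at least the Euclidean norm, with equality exactly in the directions $\pm u(S)$. Let $\tau=1$.

For $\psi\in(0.3,0.4)$, consider the test $u(\psi)\cdot y\le1/2$, followed by the two tests $u(\psi\pm\pi/4)\cdot(y-u(\psi))\ge0$. An agent $u(\varphi)$ with $\varphi\in[0,0.1]$ can head for the origin, reflect off the first boundary, and stop at $u(\psi)$. Since $u(\psi)$ is the mirror image of the origin, this path has Euclidean length $1$.

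Let $g_0=-u(\varphi)$ and $g_1=u(2\psi-\varphi)$ be its two directions. Let $g_2$ be the component of $g_1$ along the last normal. These vectors form a tight Euclidean certificate with positive multipliers and $\|g_2\|_2<1$.

By Claim 3.1, every feasible path has Euclidean length at least $1$. If equality holds, its third leg is zero, it ends at $u(\psi)$, and its second leg is a positive multiple of $g_1$. Under our norm, the agent is therefore accepted exactly when $2\psi-\varphi\in S$.

Among the agents $u(i\eta_n)$ with $i\in[n]$, the choice $\psi=s_{n,J}/2$ accepts exactly those with $i\in J$. $\square$

## 5 A Tolerant Defense

The sequential lower bounds rely on agents whose cost is extremely close to the budget. A firm that concedes such agents needs far fewer samples. Let $\mathrm{err}(h)$ be the error of a pipeline. Let $\mathrm{err}_\gamma(h)$ be the probability that an agent is misclassified or has $|c_{seq}(x,h)-\tau|\le\gamma$.

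**Theorem 5.1.** *Fix any norm and $0<\gamma<\tau$. Suppose all agents have $\|x\|\le R$, and put $R'=R+2\tau$. From*
$$O\Big(\frac{dk\log(kR'/\gamma)+\log(1/\delta)}{\varepsilon^2}\Big)$$
*samples, the firm can select a pipeline $\hat h$ of $k$ tests such that $\mathrm{err}(\hat h)\le\inf_h\mathrm{err}_\gamma(h)+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Normalize so that $\|w_i\|_*=1$. A path of length less than $2\tau$ stays in the open ball of radius $R'$. Clipping the thresholds to $[-R',R']$ therefore leaves $\min\{c_{seq},2\tau\}$ unchanged.

Let $\eta=\gamma/(4kR')$. Round the normals to an $\eta$-net of the dual unit sphere, and the thresholds to an $\eta R'$-net of $[-R',R']$. This leaves at most $(3/\eta)^{k(d+1)}$ pipelines.

By Claim 3.2, rounding changes $\min\{c_{seq},2\tau\}$ by at most $\gamma$. The rounded version of $h$ thus has error at most $\mathrm{err}_\gamma(h)$. Empirical risk minimization over this finite family proves the theorem, by Hoeffding's inequality and a union bound. $\square$

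## 6 Discussion

We have determined, up to constants, the sample complexity of learning $k$ linear tests against Euclidean manipulation. The result covers pipelines in every dimension $d\ge2$ and conjunctions in every dimension $d\ge4$. In both cases the zig-zag manipulation supplies the lower bound, although the conjunctive problem makes no mention of an order of tests.

Several questions remain. For conjunctions in dimensions two and three, our bounds leave a logarithmic gap. We have not proved matching upper bounds for other specific norms, such as $\ell_1$ and $\ell_\infty$, and Theorem 4.7 shows that some regularity of the norm is needed. Our lower bounds also allow arbitrary labels. Learning may be easier when qualification is itself a conjunction of the true features, as Cohen et al. (2023) assume.

Finally, Theorem 5.1 rests on the stability of the sequential cost. The conjunctive cost lacks this property, because a small change to two nearly opposite tests can move their intersection a long way. It would be interesting to know whether, with tolerance, pipelines are strictly easier to learn than conjunctions.
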